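# How much smoothing does variable selection with U-estimates need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized rank estimates are usually computed after indicator functions are replaced by sigmoids of width $\sigma_n$. For estimation, $\sigma_n$ may be arbitrarily small. We show that for variable selection it may not, and we find the threshold. Besides the classical conditions, the penalty must dominate $\delta^{1/2}/n$ at all scales $\delta$ down to $\max(\sigma_n,n^{-2})$. This criterion is sharp at the level of powers of $n$. Above the threshold, every global maximizer has the oracle property. Below it, every global maximizer retains every irrelevant covariate, with probability tending to one. In particular, without smoothing and with polynomial tuning, the oracle property is never attainable for SCAD or MCP. It is attainable for the bridge if and only if $\gamma<3/4$, and for the adaptive LASSO with a discretized initial estimate if and only if $\gamma>1$. We also determine the size of the false coefficients and give a simple repair.

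**Keywords:** U-estimate; rank correlation; smoothing; oracle property; bridge penalty

## 1. Introduction

Many semiparametric regression models are fitted by maximizing the number of pairs of subjects whose responses are ordered in the same way as their linear indices. The maximizers are U-estimates in the terminology of Song and Ma [1]. Let $a_{ij}=1$ if the responses indicate that subject $i$ should have a larger index than subject $j$, and let $a_{ij}=0$ otherwise. The four examples in [1] are as follows.

**Example 1.** In linear regression, $a_{ij}=I(Y_i>Y_j)$ gives the maximum rank correlation estimate [2, 3].

**Example 2.** In binary classification, $a_{ij}=Y_i(1-Y_j)$ gives the maximizer of the empirical area under the ROC curve [4].

**Example 3.** With current status data, let $\Delta_i$ indicate that the event precedes the monitoring time $C_i$. Then $a_{ij}=\Delta_i(1-\Delta_j)$, and $\log C_i$ enters the index with coefficient one [5].

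**Example 4.** With right censored data, let $V_i$ be the observed time and $\Delta_i$ the event indicator. Then $a_{ij}=\Delta_jI(V_i>V_j)$ gives the partial rank estimate [6].

Song and Ma [1] smooth these objective functions with a sigmoid of width $\sigma_n$ and add a penalty. They state the oracle property for the adaptive LASSO and the bridge under the same tuning conditions as for M-estimates. Their condition on the smoothing, $\sigma_n=o(n^{-1/2})$, is only an upper bound. Smoothed rank objectives with SCAD-type penalties were later studied in [7, 8]. The unsmoothed objective can now be maximized by mixed integer programming [9]. We know of no sparsity theorem for that objective under these penalties, and of no result showing that some smoothing is necessary for selection.

This suggests a question. Do the exact zeros of a penalized U-estimate come from the penalty alone, or do they depend on the smoothing?

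A heuristic count indicates that they can depend on it. Moving a coefficient by $\delta$ reverses about $n^2\delta$ pairs. Gains and losses nearly cancel, so the normalized objective changes by about $\delta^{1/2}/n$. When $\delta<1/n$, this exceeds the change $n^{-1/2}\delta$ allowed for in the usual sparsity argument. The fluctuation persists until $\delta$ falls below $\sigma_n$, where it is smoothed out, or below $n^{-2}$, where no pair is reversed.

In this article, we prove that this count gives the correct threshold. The difficulty is that the other coefficients are also optimized, so the relevant pairs are those near a maximizer. A maximizer is an atypical point, and neither direction follows from uniform bounds for U-processes.

* For sparsity, we prove that the maximal value responds linearly to a small relaxation of all the comparisons. This is related in spirit to the gap estimates for random discrete optimization in [10].
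* For failure of sparsity, we combine an approximate translation invariance of the profile objective with an anti-concentration bound for its value. That bound adapts an argument of Kane [11]; see [12] for a related use.

Sections 2 and 3 define the objective functions and the penalties. The asymptotic results are stated in Section 4 and applied to specific penalties in Section 5. Section 6 contains a discussion. Proofs are in the Appendices.

## 2. Smoothed and unsmoothed U-estimates

We observe $n$ iid copies $\xi_i$ of $\xi=(Y,W,X)$. Here $Y$ is the response, including any censoring indicator, $W$ is the anchor covariate, whose coefficient is fixed at one, and $X\in\mathbb R^d$ contains the other covariates. The dimension $d$ is fixed. Put
$$U_i(\theta)=W_i+\theta^TX_i,\qquad U_{ij}(\theta)=U_i(\theta)-U_j(\theta).$$
Let $a_{ij}=a(Y_i,Y_j)\in\{0,1\}$. We assume that, for some real function $\phi$,
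$$a(y,y')=1\quad\text{implies}\quad\phi(y)>\phi(y').\tag{1}$$
This holds in Examples 1–4.

Let $s(u)=1/(1+e^{-u})$. Define $s_\sigma(u)=s(u/\sigma)$ for $\sigma>0$, and $s_0(u)=I(u\ge0)$. With $\nu=n(n-1)$, the objective function is
$$H_n(\theta)=\frac{N_\sigma(\theta)}{\nu},\qquad N_\sigma(\theta)=\sum_{i\ne j}a_{ij}\,s_\sigma\{U_{ij}(\theta)\}.$$
Pairs with tied responses are omitted. For $\sigma>0$, including them in both orders would only add a constant.

We allow any nonrandom sequence $0\le\sigma=\sigma_n\le n^{-1/2}$. The effective resolution of $H_n$ is
$$\rho_n=\max(\sigma_n,n^{-2}).$$

## 3. Penalized variable selection

Write $\theta=(\theta^1,\theta^2)$. The true value $\theta_0$ has $d_1\ge0$ nonzero components $\theta_0^1$, and its remaining $d-d_1\ge1$ components $\theta_0^2$ are zero. Let $\Theta$ be a compact cube centered at the origin. The estimate $\hat\theta$ maximizes
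$$Q_n(\theta)=H_n(\theta)-\sum_{k=1}^dp_k(|\theta_k|)$$
over $\Theta$, where the penalties $p_k$ depend on $n$. A maximizer exists because $Q_n$ is upper semicontinuous. All our statements hold simultaneously for all maximizers.

The main examples are the following.

1. **SCAD and MCP** [13, 14], with a fixed shape parameter. These satisfy $p_k(\delta)\le\lambda\delta$, with $p_k(\delta)\asymp\lambda\delta$ for $\delta\le\lambda$, and they are constant beyond a multiple of $\lambda$.
2. **Adaptive LASSO** [15]. Here $p_k(\delta)=\lambda|\tilde\theta_k|^{-\gamma}\delta$, where $\gamma>0$ and $\tilde\theta$ is any $\sqrt n$ consistent estimate. Following Le Cam's discretization device [16, Section 5.7], we round $\tilde\theta$ to the lattice $n^{-1/2}(\mathbb Z+\frac12)^d$. It may be computed from the same sample.
3. **Bridge** [17, 18]. Here $p_k(\delta)=\lambda\delta^\gamma$ with $0<\gamma<1$.

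## 4. Asymptotic properties

Let $H(\theta)=E[a_{12}I\{U_{12}(\theta)\ge0\}]$ and $p_*=\min_{k>d_1}p_k$. We use the following conditions.

* **A1.** $X$ is bounded.
* **A2.** Given $(Y,X)$, the anchor has a positive density $f(w\mid Y,X)$, continuously differentiable in $w$, with
$$E\Big\{\sup_w|f'(w\mid Y,X)|+\int|f'(w\mid Y,X)|\,dw\Big\}<\infty.$$
* **A3.** $\theta_0$ is interior to $\Theta$ and is the unique maximizer of $H$ on $\Theta$. The matrix $A=-\nabla^2H(\theta_0)$ is positive definite.
* **A4.** For each $k>d_1$, the conditional variance of $X_k$ given $Y$, $W$ and the other components of $X$ is almost surely positive.
* **B1.** Each $p_k$ is nonrandom, continuous, concave and nondecreasing on $[0,\infty)$, with $p_k(0)=0$.
* **B2.** For $k\le d_1$, $p_k(|\theta_{0k}|)\to0$, and the slope of $p_k$ on $[|\theta_{0k}|/2,\infty)$ is at most $\kappa_n=O(n^{-1/2})$.
* **B3.** $np_*(n^{-1/2})\to\infty$.

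A1–A3 are smoothness and identification conditions of the usual kind. For instance, A2 holds in Examples 1 and 4 when the anchor and the error are normal, and the anchor, the error, $X$ and any censoring time are independent. A4 allows irrelevant covariates to be discrete and to be correlated with relevant ones. B2 and B3 are the classical tuning conditions, corresponding to conditions (4) and (5) of [1]. The random weights of the adaptive LASSO are handled in Section 5.

For $\xi=(y,w,x)$ and $u=w+\theta^Tx$, define
$$\tau(\xi,\theta,v)=E\big[a(y,Y_1)I\{u-U_1(\theta)+v\ge0\}+a(Y_1,y)I\{U_1(\theta)-u+v\ge0\}\big].$$
Let $B$ be the covariance matrix of $\nabla_\theta\tau(\xi,\theta_0,0)$, and let $A_{11}$ and $B_{11}$ be the leading $d_1\times d_1$ blocks of $A$ and $B$.

Throughout, $|\cdot|$ is the maximum norm, $\ell=(\log n)^3$, and $C$ and $c$ are positive constants not depending on $n$. We abbreviate "with probability tending to one" to *whp*.

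We first show that estimation does not depend on the amount of smoothing.

**Theorem 4.1** (Estimation). *Under A1–A3, B1 and B2, $\hat\theta-\theta_0=O_p(n^{-1/2})$. If B3 also holds, then whp*
$$p_*(|\hat\theta^2|)\le C\ell\,\big(n^{-2}+n^{-1}|\hat\theta^2|^{1/2}\big)\qquad\text{and}\qquad|\hat\theta^2|\le C\ell^2/n.\tag{2}$$
*If in addition $\kappa_n=o(n^{-1/2})$, then*
$$\sqrt n(\hat\theta^1-\theta_0^1)\to_dN(0,A_{11}^{-1}B_{11}A_{11}^{-1}).\tag{3}$$

The *oracle property* means that (3) holds and $\hat\theta^2=0$ whp. The next two theorems are the main results.

**Theorem 4.2** (Sparsity). *Assume A1–A3 and B1–B3. Suppose that, for some $\epsilon>0$,*
$$p_*(\delta)\ge n^{\epsilon}\,\frac{\delta^{1/2}}{n}\qquad\text{for all }\delta\in[\rho_n,n^{-1/2}].\tag{4}$$
*Then $\hat\theta^2=0$ whp.*

**Theorem 4.3** (Failure of sparsity). *Assume A1–A4, B1 and B2, and let $k>d_1$. Suppose that, for some $\epsilon>0$ and some sequence $\delta_n\in[\rho_n,n^{-1-\epsilon}]$,*
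$$p_k(\delta_n)\le(\log n)^{-5}\,\frac{\delta_n^{1/2}}{n}.\tag{5}$$
*Then $|\hat\theta_k|>\delta_n$ whp.*

As an illustration, take $\sigma_n\le n^{-2}$ and $\delta_n=n^{-2}$. Under B1 and B2, any penalty whose slope at the origin is at most $(\log n)^{-5}$ then selects all the irrelevant covariates whp.

## 5. Choice of tuning parameters

Let $\lambda=n^{-b}$ and $\sigma_n=n^{-\alpha}$ with $1/2\le\alpha\le\infty$. The value $\alpha=\infty$ means no smoothing. Put $\bar\alpha=\min(\alpha,2)$. In Table 1, the classical range consists of the exponents $b$ for which B2 and B3 hold with $\kappa_n=o(n^{-1/2})$.

**Table 1.** Critical tuning exponent $b^*$ and size exponent $e$ of the false coefficients.

| Penalty | Classical range | $b^*$ | $e$ |
|---|---|---|---|
| SCAD, MCP | $0<b<1/2$ | $1-\bar\alpha/2$ | $2(1-b)$ |
| Adaptive LASSO | $1/2<b<(1+\gamma)/2$ | $1+(\gamma-\bar\alpha)/2$ | $2(1-b)+\gamma$ |
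| Bridge | $1/2<b<1-\gamma/2$ | $1-\bar\alpha(\gamma-1/2)$ | $(1-b)/(\gamma-1/2)$ |

**Corollary 5.1.** *Assume A1–A4.*

*(a) If $b$ is in the classical range and $b<b^*$, the oracle property holds.*

*(b) If $b$ is in the classical range and $b>b^*$, then for every $k>d_1$ we have $\hat\theta_k\ne0$ whp and $|\hat\theta_k|=n^{-e+o_p(1)}$.*

*(c) Let $\alpha\ge2$. For SCAD and MCP, no $b>0$ gives the oracle property. For the adaptive LASSO, some $b>1/2$ gives it if and only if $\gamma>1$. For the bridge, some $b>1/2$ gives it if and only if $\gamma<3/4$.*

The restriction $b>1/2$ in (c) is the usual one that removes the asymptotic bias of $\hat\theta^1$.

For $\alpha\le1$, the whole classical range is valid. For $1<\alpha<2$, part or all of it can be lost. Beyond $\alpha=2$, the thresholds no longer change. The unsmoothed bridge has three regimes:

* For $\gamma\le2/3$, the whole classical range is valid.
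* For $2/3<\gamma<3/4$, its upper endpoint falls from $1-\gamma/2$ to $2-2\gamma$.
* For $\gamma\ge3/4$, none of it is valid.

**Remark 1.** The sparsity argument for Theorem 4.2 of [1] needs a lower bound on $\sigma_n$. That argument applies to every $\sqrt n$ consistent local maximizer, and hence to the global one. The bridge with $\gamma=0.9$, $\lambda=n^{-1/2}$ and $\sigma_n=n^{-2}$ satisfies the tuning conditions there. By Theorem 4.3, its global maximizer has no zero components whp. The step that fails is the bound $\partial H_n/\partial\theta_k=O_p(n^{-1/2})$. The value $\sigma_n=n^{-1/2}/3$ used in the simulations of [1] lies in the safe region.

**Remark 2.** Under all the conditions of Theorem 4.1, set to zero every component of $\hat\theta$ smaller than $n^{-3/4}$ in absolute value. By (2) and (3), the result has the oracle property for every $\sigma_n\in[0,n^{-1/2}]$. The threshold is negligible compared with the standard errors, so the penalty still does the statistical work.

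## 6. Discussion

The sigmoid approximation is usually motivated by computation, and Theorem 4.1 confirms that it is immaterial for first order estimation. For SCAD and MCP, however, it is what makes exact zeros possible. The same is true of the adaptive LASSO with $\gamma\le1$ and the bridge with $\gamma\ge3/4$. Computing the unsmoothed estimate exactly would destroy selection consistency for these penalties.

Several points remain open. We do not decide the critical case $b=b^*$. We do not treat an unrounded initial estimate in the adaptive LASSO, or unbounded covariates other than the anchor. Our results concern global maximizers, and an algorithm that stops at a local maximizer may return zeros that the global maximizer does not have.

## Appendix A. Preliminary results

We take $|X|\le1/2$, so that $|X_i-X_j|\le1$. Another bound would change only constants. We also take $n$ to be large. Events defined by quantifying over $\theta$ are projections of Borel sets or complements of such projections, and so are universally measurable.

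Condition A2 has two immediate consequences. First, the density of $U_1(\theta)$ is bounded uniformly in $\theta\in\mathbb R^d$, because $\sup f\le\int|f'|$. Second, $\int|f(w+h)-f(w)|\,dw\le|h|\int|f'|$, which gives the following.

**Shift property.** If $|c_i(Y_i,X_i)|\le h$ for all $i$, then replacing each $W_i$ by $W_i+c_i(Y_i,X_i)$ changes the law of the sample by at most $Cnh$ in total variation.

We use the following consequence of [19, Corollary 3.4]. Let $g$ be a symmetric, completely degenerate kernel with $|g|\le c_\infty$ and $\sup_\xi Eg^2(\xi,\xi_2)\le c_2$. Then, for a universal constant $L_0$,
$$P\Big\{\Big|\sum_{i\ne j}g(\xi_i,\xi_j)\Big|\ge x\Big\}\le L_0\exp\Big[-\frac1{L_0}\min\Big\{\frac{x^2}{n^2c_2},\frac{x}{n\sqrt{c_2}},\Big(\frac{x^2}{nc_2}\Big)^{1/3},\Big(\frac{x}{c_\infty}\Big)^{1/2}\Big\}\Big].$$

Say that a general kernel $g$ has *width* $\delta$ if $|g|\le1$ and $E\{|g(\xi_1,\xi_2)|\mid\xi_i\}\le C\delta$ for $i=1,2$. Let $R[g]$ be the degenerate term in the Hoeffding decomposition of $\sum_{i\ne j}g(\xi_i,\xi_j)$. The inequality above, applied to its symmetrized kernel, gives
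$$|R[g]|\le C\ell(1+n\sqrt\delta)\tag{A1}$$
outside an event of probability at most $C\exp\{-c(\log n)^{3/2}\}$. By Hoeffding's inequality, the linear term is at most $C\ell n^{3/2}\delta$ outside a similar event. Hence
$$\Big|\sum_{i\ne j}g(\xi_i,\xi_j)-\nu Eg\Big|\le C\ell(1+n\sqrt\delta)\qquad\text{if }\delta\le1/n.\tag{A2}$$
Both bounds hold whp simultaneously over any polynomial number of kernels.

Let $\Gamma(\theta,h)$ be the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $|U_{ij}(\theta)|\le h$.

**Lemma A.1.** *Fix $\eta>0$ and let $n^{-3}\le h\le n^{-1-\eta}$. There is a constant $K$ such that whp, for all $\theta\in\Theta$, the graph $\Gamma(\theta,h)$ has the following properties.*

*(a) Every component has at most $K$ vertices.*

*(b) There are at most $K(n^2h+\log n)$ edges. If $h\le n^{-2-\eta}$, there are at most $K$ edges.*

*(c) At most $K(n^3h^2+\log n)$ edges lie in components with three or more vertices.*

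*Proof.* Take a grid of mesh $n^{-4}$ in $\Theta$, with $O(n^{4d})$ points. Every $\Gamma(\theta,h)$ is a subgraph of $\Gamma(\theta',2h)$ for some grid point $\theta'$. The quantities to be bounded cannot decrease when edges are added, so it suffices to treat these larger graphs.

At a fixed grid point, the expected number of connected $r$-sets of vertices is at most $\mu_r=C_rn^rh^{r-1}$. Disjoint sets are independent. As in [20], the probability that $m$ disjoint connected $r$-sets exist is therefore at most $\mu_r^m/m!$.

For (a), take $m=1$ and $r$ so large that $\mu_r=o(n^{-4d})$. For $r=2$ and $r=3$, take $m=\lceil e^2\mu_r+(4d+1)\log n\rceil$, so that $\mu_r^m/m!\le e^{-m}\le n^{-4d-1}$. If $h\le n^{-2-\eta}$ and $r=2$, a constant $m>4d/\eta$ suffices. A union bound now limits the number of components with at least $r$ vertices. By (a), each has a bounded number of edges. ∎

**Lemma A.2.** *We can write $N_\sigma=\nu S_\sigma+R_\sigma$ so that whp, for all $\theta,\theta'\in\Theta$,*
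$$|R_\sigma(\theta)-R_\sigma(\theta')|\le C\ell(1+n|\theta-\theta'|^{1/2}),\tag{A3}$$
$$|\nabla R_\sigma(\theta)|\le C\ell(1+n\sqrt\sigma)/\sigma\qquad\text{if }\sigma>0,\tag{A4}$$
$$|N_\sigma(\theta)-N_0(\theta)|\le C\ell(1+n\sqrt\sigma)\qquad\text{if }\sigma\le1/n.\tag{A5}$$
*Moreover, $\sup_\Theta|S_\sigma-H|=o_p(1)$. Uniformly on any neighborhoods shrinking to $\theta_0$,*
$$\nabla S_\sigma(\theta)=n^{-1/2}G_n-A(\theta-\theta_0)+o_p(|\theta-\theta_0|+n^{-1/2}),\tag{A6}$$
*where $G_n=n^{-1/2}\sum_i\nabla_\theta\tau(\xi_i,\theta_0,0)\to_dN(0,B)$.*

*Proof.* Let $F$ be the conditional distribution function of the anchor. Then
$$\tau(\xi,\theta,v)=E\big[a(y,Y)F(u+v-\theta^TX\mid Y,X)+a(Y,y)\{1-F(u-v-\theta^TX\mid Y,X)\}\big].$$
By conditions A1 and A2, $\tau$ is twice continuously differentiable in $(\theta,v)$, with uniformly bounded first and second derivatives. The Hoeffding decomposition is
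$$\sum_{i\ne j}a_{ij}I\{U_{ij}(\theta)+v\ge0\}=\nu S(\theta,v)+R(\theta,v),\qquad S=\frac1n\sum_i\tau(\xi_i,\cdot,\cdot)-\frac12E\tau.$$
Let $V$ have the symmetric density $s'$. Then $s_\sigma(u)=P(u+\sigma V\ge0)$, also for $\sigma=0$. We therefore set $S_\sigma(\theta)=E_VS(\theta,\sigma V)$ and $R_\sigma(\theta)=E_VR(\theta,\sigma V)$.

*The smooth part.* Uniform convergence follows from the law of large numbers and the Lipschitz bound on $\tau$. Next, $E\nabla_\theta\tau(\xi,\theta_0,0)=2\nabla H(\theta_0)=0$ and $\nabla_\theta^2S(\theta_0,0)\to_p-A$. Expand $\nabla_\theta S$ to first order about $(\theta_0,0)$.

With $r=|\theta-\theta_0|+|v|$, the remainder is at most $r\omega_n(r)$. Here $\omega_n$ is bounded and nondecreasing, and $\sup_nE\omega_n(r)\to0$ as $r\to0$ by dominated convergence. Put $v=\sigma V$ and integrate. The term linear in $v$ vanishes, and $\sigma\le n^{-1/2}$, so (A6) follows. Taylor's formula and $EV=0$ also give $|S_\sigma-S_0|\le C\sigma^2$.

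*The degenerate part.* Define $R^k(\theta,v)$ in the same way as $R(\theta,v)$, with $a_{ij}(X_{ik}-X_{jk})$ in place of $a_{ij}$. We claim that whp, for all $\theta,\theta'\in\Theta$ and $|v|,|v'|\le1$,
$$|R(\theta,v)-R(\theta',v')|\le C\ell\big\{1+n(|\theta-\theta'|+|v-v'|)^{1/2}\big\},\tag{A7}$$
and likewise for each $R^k$.

The difference of the two kernels has width $|\theta-\theta'|+|v-v'|$. Thus inequality (A1) proves the claim on a grid of mesh $n^{-3}$. Moving from a grid point $(\theta,v)$ to a point within distance $n^{-3}$ affects only the pairs with $|U_{ij}(\theta)+v|\le Cn^{-3}$. By inequality (A2), whp there are at most $C\ell$ such pairs at every grid point. The projection terms change by $O(n^{-1})$. This proves (A7).

Integrating (A7) gives (A3). It also bounds $|R_\sigma-R_0|$, which together with $\nu|S_\sigma-S_0|\le Cn^2\sigma^2$ gives (A5). Finally, $s_\sigma'(u)=\sigma^{-1}\int s''(z)I(u-\sigma z\ge0)\,dz$ and $\int s''=0$. Hence
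$$\frac{\partial R_\sigma(\theta)}{\partial\theta_k}=\frac1\sigma\int s''(z)\{R^k(\theta,-\sigma z)-R^k(\theta,0)\}\,dz,$$
which gives (A4). In each integral, the range $|\sigma z|>1$ contributes at most $Cn^2e^{-\sqrt n}$. ∎

## Appendix B. Proof of Theorem 4.1

The rate and the limit follow the argument of Sherman [3]. By Lemma A.2, $H_n(\theta)-H_n(\theta_0)$ converges uniformly in probability to $H(\theta)-H(\theta_0)$. The penalty is nonnegative and tends to zero at $\theta_0$. Hence $\hat\theta\to_p\theta_0$.

Write $\zeta=\theta-\theta_0$. We have $\ell|\zeta|^{1/2}/n\le\ell n^{-1/4}(|\zeta|^2+n^{-1})$. Thus (A3) and (A6) give, uniformly on shrinking neighborhoods,
$$H_n(\theta)-H_n(\theta_0)=n^{-1/2}\zeta^TG_n-\tfrac12\zeta^TA\zeta+o_p(|\zeta|^2+n^{-1}).\tag{B1}$$
By condition B2, the penalty at $\theta$ is at least its value at $\theta_0$ minus $d\kappa_n|\zeta|$. The inequality $Q_n(\hat\theta)\ge Q_n(\theta_0)$ now yields $\hat\theta-\theta_0=O_p(n^{-1/2})$.

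Put $\hat\delta=|\hat\theta^2|$ and $\bar\theta=(\hat\theta^1,0)$. From $Q_n(\hat\theta)\ge Q_n(\bar\theta)$ and (A6),
$$p_*(\hat\delta)\le O_p(n^{-1/2})\hat\delta+\nu^{-1}|R_\sigma(\hat\theta)-R_\sigma(\bar\theta)|.$$
For $K\ge1$ and $\delta\le Kn^{-1/2}$, concavity and monotonicity give $p_*(\delta)\ge K^{-1}\{np_*(n^{-1/2})\}n^{-1/2}\delta$. By B3, it follows that whp
$$n^{-1/2}\hat\delta\le p_*(\hat\delta)\le2\nu^{-1}|R_\sigma(\hat\theta)-R_\sigma(\bar\theta)|.\tag{B2}$$
Together with (A3), this proves both parts of (2).

In particular, $\hat\theta^2=o_p(n^{-1/2})$. Suppose that $\kappa_n=o(n^{-1/2})$. For $\zeta^1=O_p(n^{-1/2})$, expansion (B1) shows that $Q_n(\theta_0^1+\zeta^1,\hat\theta^2)$ equals
$$n^{-1/2}\zeta^{1T}G_n^1-\tfrac12\zeta^{1T}A_{11}\zeta^1+o_p(n^{-1})$$
plus a term free of $\zeta^1$. Comparing $\hat\theta^1$ with the maximizer of the quadratic gives
$$\sqrt n(\hat\theta^1-\theta_0^1)=A_{11}^{-1}G_n^1+o_p(1).\tag{B3}$$
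This proves (3). ∎

## Appendix C. Proof of Theorem 4.2

The gradient bound (A4) is of no use when $\sigma$ is far below $n^{-2}$. In that case we control the maximal value directly. For $\theta\in\Theta$ with $\theta^2=0$, let
$$\Phi(\theta,v)=\sum_{i\ne j}a_{ij}s_\sigma\{U_{ij}(\theta)+v\}-\nu\sum_{k\le d_1}p_k(|\theta_k|),\qquad\Psi(v)=\max_\theta\Phi(\theta,v).$$
Thus $\Psi(v)$ is the best value in the true submodel when every comparison is relaxed by $v$.

**Lemma C.1.** *Let $0<\eta<1$ and $0\le\sigma\le n^{-2-2\eta}$. Then whp*
$$\Psi(v)-\Psi(0)\le n^{2+2\eta}v\qquad\text{for all }0<v\le dn^{-2}.$$

*Proof.* We shift the anchor values in a random direction. With probability bounded away from zero, the shift turns a violation of the inequality into a lasting increase of the maximum. The total possible increase is bounded, so violations occupy only a small part of the path. The shift property then shows that they are unlikely.

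Put $h=n^{-2-\eta}$ and $\Lambda=n^{2+2\eta}$. Fix all $(Y_i,X_i)$, and display the dependence on the vector $w\in\mathbb R^n$ of anchor values. Let $\Omega$ be the set of $w$ for which $\Gamma(\theta,4h)$ has at most $K$ edges for every $\theta$. By Lemma A.1, we can choose the integer $K$ so that $\mathbf W=(W_1,\dots,W_n)\in\Omega$ whp. Let $L=2K$.

*Step 1: the range $h/L\le v\le dn^{-2}$.* By Lemma A.1, whp $\Gamma(\theta,(d+1)n^{-2})$ has at most $C\log n$ edges for every $\theta$. All other pairs together contribute $o(1)$ to $\Phi(\theta,v)-\Phi(\theta,0)$. Thus $\Psi(v)-\Psi(0)\le C\log n\le n^\eta/L\le\Lambda v$.

*Step 2: favorable directions.* Let $\mathcal B$ be the set of $w\in\Omega$ that have a *witness*, by which we mean a pair $(\theta,v)$ with
$$0<v\le h/L,\qquad\Phi(\theta,v;w)>\Psi(0;w)+\Lambda v.$$
It remains to show that $P(\mathbf W\in\mathcal B)\to0$.

Call $(i,j)$ *critical* for $(\theta,w)$ if $a_{ij}=1$ and $|U_{ij}(\theta)|\le4h$. Let $u$ be uniform on $\{0,h/L,2h/L,\dots,h\}^n$ and independent of the data. Call $u$ *favorable* for $(\theta,w)$ if $u_i-u_j\ge h/L$ for all critical pairs.

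For $w\in\Omega$, the critical pairs involve at most $2K$ subjects. By (1), giving these subjects distinct values $u_i$ in the order of $\phi(Y_i)$ makes $u$ favorable. So $u$ is favorable with probability at least $c_0=(L+1)^{-2K}$.

Let $\mathcal B(u)$ be the set of $w\in\Omega$ having a witness for which $u$ is favorable. Then
$$c_0P(\mathbf W\in\mathcal B)\le P\{\mathbf W\in\mathcal B(u)\}.\tag{C1}$$

*Step 3: the increase lasts.* Let $w\in\mathcal B(u)$, with such a witness $(\theta,v)$, and put $q=Lv/h\in(0,1]$. For $r\in[q,2]$, compare $\Phi(\theta,0;w+ru)$ with $\Phi(\theta,v;w)$.

For a critical pair, $r(u_i-u_j)\ge v$, so its term in the first expression is at least its term in the second. For any other pair with $a_{ij}=1$, the two arguments of $s_\sigma$ have the same sign, have modulus at least $2h$, and differ by at most $2rh$. These pairs contribute a total difference of at most
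$$2n^2r(h/\sigma)e^{-2h/\sigma}\le r,$$
since $h/\sigma\ge n^\eta$. If $\sigma=0$, they contribute nothing. As $\Lambda v=n^\eta q/L$,
$$\Psi(0;w+ru)+r\ge\Psi(0;w)+n^\eta q/L\qquad\text{for all }r\in[q,2].\tag{C2}$$
Making the same division into critical and other pairs at every $\theta$ gives
$$\Psi(0;w+ru)\le\Psi(0;w)+K+2\qquad\text{for }w\in\Omega,\ 0\le r\le2.\tag{C3}$$

*Step 4: covering.* Fix any $w$ and $u$. Let
$$\mathcal I=\{r\in[0,1]:w+ru\in\mathcal B(u)\},\qquad g(r)=\Psi(0;w+ru)+r.$$
By (C2), each $r\in\mathcal I$ has a number $q(r)\in(0,1]$ such that
$$g(r')\ge g(r)+n^\eta q(r)/L\qquad\text{for all }r'\in[r+q(r),2].$$
Suppose that $r_1<\dots<r_m$ lie in $\mathcal I$ and that the intervals $[r_j,r_j+q(r_j)]$ are disjoint. Telescoping and using (C3),
$$\frac{n^\eta}L\sum_jq(r_j)\le g(2)-g(r_1)\le K+4.$$
By Vitali's covering lemma, $\mathcal I$ has Lebesgue measure at most $5L(K+4)n^{-\eta}$.

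Now let $r$ be uniform on $[0,1]$ and independent of everything else. Fubini's theorem gives $P\{\mathbf W+ru\in\mathcal B(u)\}\le Cn^{-\eta}$. Applying the shift property for each fixed $(r,u)$,
$$P\{\mathbf W\in\mathcal B(u)\}\le Cn^{-\eta}+Cnh\to0.$$
The lemma follows from (C1). ∎

We now prove the theorem. We may assume that $\epsilon<1$. Work on the intersection of the whp events above, and suppose that $\hat\delta=|\hat\theta^2|>0$. By (2), $\hat\delta\le n^{-1/2}$.

If $\hat\delta\ge\rho_n$, then (2) gives $p_*(\hat\delta)\le C\ell\hat\delta^{1/2}/n$, which contradicts (4). So $\hat\delta<\rho_n$. Concavity and (4) then give
$$p_*(\hat\delta)\ge\frac{\hat\delta}{\rho_n}p_*(\rho_n)\ge\frac{n^\epsilon\hat\delta}{n\sqrt{\rho_n}}.\tag{C4}$$

Suppose first that $\sigma\ge n^{-2-\epsilon/2}$, so that $\rho_n/\sigma\le n^{\epsilon/2}$. Inequalities (B2) and (A4) give
$$p_*(\hat\delta)\le\frac{C\ell\,\hat\delta\sqrt{\rho_n}}{n\sigma}\le\frac{C\ell n^{\epsilon/2}\hat\delta}{n\sqrt{\rho_n}}.$$
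This contradicts (C4).

Suppose instead that $\sigma<n^{-2-\epsilon/2}$, so that $\rho_n=n^{-2}$. Since $U_{ij}(\hat\theta)\le U_{ij}(\bar\theta)+d\hat\delta$,
$$\Psi(0)\le\nu Q_n(\hat\theta)\le\Psi(d\hat\delta)-\nu p_*(\hat\delta).$$
Lemma C.1 with $\eta=\epsilon/4$ gives $p_*(\hat\delta)\le Cn^{\epsilon/2}\hat\delta$. This again contradicts (C4). Hence $\hat\delta=0$. ∎

## Appendix D. Proof of Theorem 4.3

Fix $k>d_1$ and define the unsmoothed profile
$$M(t)=\max\Big\{N_0(\theta)-\nu\sum_{j\ne k}p_j(|\theta_j|):\ \theta\in\Theta,\ \theta_k=t\Big\}.$$
We first show that $M(t)$ is unlikely to be close to $M(0)$. The next lemma is Kane's argument [11], arranged so that the functions need not be monotone in each coordinate. Write $\omega^i$ for $\omega\in\{0,1\}^n$ with its $i$th bit reversed.

**Lemma D.1.** *Let $g_1,\dots,g_m$ be real functions on $\{0,1\}^n$, and let $g=\max_lg_l$. Put $D_l(\omega)=\sum_i\operatorname{sgn}\{g_l(\omega)-g_l(\omega^i)\}$, with $\operatorname{sgn}0=0$. For uniform $\omega$ and every real $y$,*
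$$\sum_iP\{g(\omega)<y\le g(\omega^i)\}\le E\max_l|D_l|.$$

*Proof.* On $\mathcal A=\{g\ge y\}$, let $l(\omega)$ be the least index with $g_l(\omega)\ge y$, and put
$$e_i(\omega)=\operatorname{sgn}\{g_{l(\omega)}(\omega)-g_{l(\omega)}(\omega^i)\}.$$
Put $e_i=0$ off $\mathcal A$. Consider the sum $e_i(\omega)+e_i(\omega^i)$.

* If exactly one of the two points lies in $\mathcal A$, the sum is 1.
* If neither does, or both do with the same least index, the sum is 0.
* If both do and, say, $l(\omega)<l(\omega^i)$, then $g_{l(\omega)}(\omega^i)<y$. So $e_i(\omega)=1$ and the sum is nonnegative.

Taking expectations gives $Ee_i\ge P(\omega\notin\mathcal A,\ \omega^i\in\mathcal A)$. Finally, $\sum_ie_i\le\max_l|D_l|$. ∎

**Lemma D.2.** *Fix $\eta>0$. If $n^{-2}(\log n)^7\le t\le n^{-1-\eta}$ and $x\ge1$, then*
$$P\{|M(t)-M(0)|\le x\}\le\frac{Cx\sqrt{\log n}}{n\sqrt t}+o(1).$$

*Proof.* Write $T_i=X_{ik}$, and generate it as follows. Given the other components of $\xi_i$, draw $T_i^0$ and $T_i^1$ independently from the conditional law of $T_i$. Draw an independent fair bit $\omega_i$, and set $T_i=T_i^{\omega_i}$ and $T_i'=T_i^{1-\omega_i}$. Let $\mathcal G$ be the $\sigma$-field generated by $T_i^0$, $T_i^1$ and the other components of $\xi_i$, for all $i$. Then $M(0)$ is $\mathcal G$-measurable, and $\omega$ is uniform given $\mathcal G$.

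In this proof, $\theta$ ranges over $\{\theta\in\Theta:\theta_k=0\}$. Define
$$n_\theta(\omega)=\sum_{i\ne j}a_{ij}I\{U_{ij}(\theta)+t(T_i^{\omega_i}-T_j^{\omega_j})\ge0\}.$$
Given $\mathcal G$, the function $n_\theta(\cdot)$ is determined by the signs of at most $4n^2$ affine functions of $\theta$. There are therefore only $m\le n^C$ distinct functions $n_{\theta_1},\dots,n_{\theta_m}$. Taking the infimum of the penalty within each class gives
$$M(t)=\max_{l\le m}g_l(\omega),\qquad g_l=n_{\theta_l}-c_l,$$
with $\mathcal G$-measurable constants $c_l$.

*Step 1: the sums $D_l$ are small.* Let $\mathcal E$ be the event that the conclusions of Lemma A.1 hold for $\Gamma(\theta,t)$, for all $\theta$ in the present range. It is $\mathcal G$-measurable and holds whp.

A pair that is not an edge of $\Gamma(\theta,t)$ contributes a constant to $n_\theta(\cdot)$. Hence $D_l$ is a sum over the components of $\Gamma(\theta_l,t)$ with at least two vertices. Each summand depends only on the bits in its component. The summands are thus conditionally independent, and they have mean zero by the symmetry $\omega\mapsto\omega^i$.

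On $\mathcal E$ there are at most $Cn^2t$ summands, each bounded by $K$. Hoeffding's inequality and $m\le n^C$ give
$$E\big(\max_l|D_l|\mid\mathcal G\big)\le Cn\sqrt{t\log n}\qquad\text{on }\mathcal E.\tag{D1}$$

*Step 2: many single changes raise each count.* We claim that whp
$$\#\{i:n_\theta(\omega^i)\ge n_\theta(\omega)+1\}\ge cn^2t\qquad\text{for all }\theta.\tag{D2}$$
Call $(i,j)$ *switchable* if $a_{ij}=1$ and
$$U_{ij}(\theta)+t(T_i-T_j)<0\le U_{ij}(\theta)+t(T_i'-T_j).$$
Given $(\xi_1,T_1',Y_2,X_2)$, these inequalities for the pair $(1,2)$ confine $W_2$ to an interval of length $t(T_1'-T_1)_+$. The interval lies within distance $t$ of $U_1(\theta)-\theta^TX_2$. By condition A2, the pair is switchable with probability $t\chi(\theta)+O(t^2)$, uniformly in $\theta$, where
$$\chi(\theta)=E\big[a_{12}(T_1'-T_1)_+\,f\{U_1(\theta)-\theta^TX_2\mid Y_2,X_2\}\big].$$
This function is continuous. It is positive by condition A4, because $f>0$ and because condition A3 forces $P(a_{12}=1)>0$. By compactness, it is bounded away from zero.

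The indicator of switchability is a kernel of width $t$ in the iid variables $(\xi_i,T_i')$. By inequality (A2), whp there are at least $cn^2t-C\ell(1+n\sqrt t)$ switchable pairs at every point of a grid of mesh $n^{-3}$.

A pair can change its status between $\theta$ and the nearest grid point only if one of its two defining expressions is within $Cn^{-3}$ of zero at that grid point. These are events of width $n^{-3}$, since $U_1(\theta)+tT_1$ and $U_1(\theta)+tT_1'$ have the same bounded density. By (A2), whp at most $C\ell$ pairs change status. As $\ell=o(n\sqrt t)$, whp there are at least $cn^2t$ switchable pairs for every $\theta$, with a smaller $c$.

Each switchable pair is an edge of $\Gamma(\theta,t)$, and by (1) distinct switchable pairs give distinct edges. By Lemma A.1(c), all but $O(n^3t^2+\log n)=o(n^2t)$ of them are isolated edges. If a switchable pair $(i,j)$ is an isolated edge, reversing $\omega_i$ raises $n_\theta$ by exactly one. Different isolated edges give different $i$. This proves (D2).

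*Step 3: conclusion.* Let $y$ be $\mathcal G$-measurable. If (D2) holds and $y-1\le g(\omega)<y$, apply (D2) to an index $l$ attaining the maximum. At least $cn^2t$ indices $i$ then satisfy $g(\omega^i)\ge y$. By Lemma D.1 and (D1), on $\mathcal E$,
$$P\{y-1\le M(t)<y,\ \text{(D2) holds}\mid\mathcal G\}\le\frac{C\sqrt{\log n}}{n\sqrt t}.$$
Cover $[M(0)-x,M(0)+x]$ by at most $2x+2$ such intervals. Adding the probability that $\mathcal E$ or (D2) fails completes the proof. ∎

We now prove the theorem. Write $\delta=\delta_n$ and put $h=\delta(\log n)^8$. By concavity and (5),
$$\nu p_k(h)\le\ell n\sqrt\delta.$$

Suppose that some maximizer has $|\hat\theta_k|\le\delta$. Setting this component to zero changes $\nu S_\sigma$ by $O_p(n^{3/2}\delta)=o_p(n\sqrt\delta)$, by (A6) and the first assertion of Theorem 4.1. It changes $R_\sigma$ by at most $C\ell n\sqrt\delta$, by (A3). Since $\sigma\le\delta$, (A5) also gives $\sup_\Theta|N_\sigma-N_0|\le C\ell n\sqrt\delta$.

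Compare $\hat\theta$ with the points having $|\theta_k|\le h$. Outside an event of probability $o(1)$, our supposition implies
$$\mathcal E_0=\{M(t)\le M(0)+x\ \text{ for all }|t|\le h\},\qquad x=C_0\ell n\sqrt\delta,$$
for a fixed constant $C_0$. It remains to show that $P(\mathcal E_0)\to0$.

Fix an integer $J$. For $j=0,\dots,J$, let $t_j=jh/J$ and
$$\mathcal E_j=\{M(t)\le M(t_j)+x\ \text{ for all }|t-t_j|\le h\}.$$
Replacing every $W_i$ by $W_i+t_jX_{ik}$ turns $M(\cdot)$ into $M(\cdot+t_j)$. Since $nh\to0$, the shift property gives $P(\mathcal E_j)=P(\mathcal E_0)+o(1)$.

For $i<j$, the event $\mathcal E_i\cap\mathcal E_j$ implies $|M(t_j)-M(t_i)|\le x$. The shift property and Lemma D.2 with $\eta=\epsilon/2$ give
$$P(\mathcal E_i\cap\mathcal E_j)\le P\{|M(t_j-t_i)-M(0)|\le x\}+o(1)\le C\sqrt{J/\log n}+o(1).$$
By Bonferroni's inequality, $(J+1)P(\mathcal E_0)\le1+o(1)$. Since $J$ is arbitrary, $P(\mathcal E_0)\to0$. ∎

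## Appendix E. Proof of Corollary 5.1

We first reduce the adaptive LASSO to nonrandom weights. For fixed $K$, only a bounded number of lattice points lie within $Kn^{-1/2}$ of $\theta_0$. Along any nonrandom sequence of such points, the weights are of order $\lambda$ for $k\le d_1$ and of order $\lambda n^{\gamma/2}$ for $k>d_1$. A conclusion that holds whp along every such sequence holds whp for all these points simultaneously. The same applies to the representation (B3). Letting $K\to\infty$ transfers these conclusions to $\tilde\theta$.

In the classical range, conditions B1–B3 hold with $\kappa_n=o(n^{-1/2})$. For $\delta\le n^{-1/2}$ and $k>d_1$,
$$\frac{np_k(\delta)}{\delta^{1/2}}\asymp\begin{cases}n^{1-b}\delta^{1/2}&\text{for SCAD and MCP},\\ n^{1-b+\gamma/2}\delta^{1/2}&\text{for the adaptive LASSO},\\ n^{1-b}\delta^{\gamma-1/2}&\text{for the bridge}.\end{cases}\tag{E1}$$

For the bridge with $\gamma\le1/2$, this ratio is at least $n^{1/4}$, and $b<b^*$ holds automatically. Theorems 4.1 and 4.2 give (a) in this case.

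In every other case, the ratio is of order $(n^e\delta)^{\beta}$, where $\beta=1/2$ for the first two rows and $\beta=\gamma-1/2>0$ for the bridge. The classical range implies $e>1$. Moreover, $b<b^*$ is equivalent to $e>\bar\alpha$, and $b>b^*$ to $e<\bar\alpha$. Recall that $\rho_n=n^{-\bar\alpha}$.

If $e>\bar\alpha$, then (4) holds, which proves (a). If $1<e<\bar\alpha$, fix a small $\epsilon>0$. Theorem 4.3 with $\delta_n=n^{-e-\epsilon}$ gives $|\hat\theta_k|>n^{-e-\epsilon}$ whp, and (2) gives $|\hat\theta^2|\le n^{-e+\epsilon}$ whp. This proves (b).

For (c), we have $\bar\alpha=2$, and the three values of $b^*$ are $0$, $\gamma/2$ and $2-2\gamma$. The positive assertions follow from (a). In the remaining cases, every permitted $b$ exceeds $b^*$. Conditions B1 and B2 still hold, and (E1) remains valid as an upper bound. At $\delta_n=n^{-2}$, the ratio is $O(n^{b^*-b})$, so Theorem 4.3 applies. ∎
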